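\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathcal E}
\newcommand{\vc}{\mathfrak v}

\begin{document}
\begin{frontmatter}

\title{Termination of tree-cotree techniques: optimal acyclic matchings on meshes with small circumradii, and a knot-group criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The spanning tree technique (STT) inverts the discrete curl by substitution, but it may stall. On a triangulated ball, some spanning tree avoids all stalls exactly when the triangulation is collapsible. We determine the least possible number of stalls in two ways.

First, let $\Omega\subset\R^3$ be a compact connected polyhedron with Lipschitz boundary. We prove that every tetrahedral mesh of $\Omega$ whose circumradii are below a threshold, depending only on $\Omega$, has an acyclic matching with as few critical cells as an optimal handle decomposition has handles. The least number of stalls is then a topological invariant of $\Omega$. In particular, if $\Omega$ is a ball, all these meshes are collapsible, and we describe trees on which STT terminates. No shape regularity is assumed. The same conclusions hold, from some index on, along every sequence of meshes of $\Omega$ whose linear finite elements approximate smooth functions in $W^{1,\infty}$.

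Second, on an arbitrary triangulated compact connected $3$-manifold we identify STT with Stallings folding. This expresses the least number of stalls through the fundamental group of the complement of the edges. A triangulated $3$-ball is collapsible if and only if this group is generated by one conjugate of the local group of each vertex. Thus the classical knot-group obstruction, applied to the whole $1$-skeleton, is complete. As a consequence, a refinement that cuts no interior edge never lowers the number of stalls.
\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper is about when a vector potential can be computed on a mesh by substitution alone. On a domain $\Omega\subset\R^3$ homeomorphic to a ball, every solenoidal field is a curl. Given a tetrahedral mesh $\K$ of $\Omega$, the discrete problem is to solve
\begin{equation}\label{main}
\mathbb C\,\mathbf h=\mathbf i,
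\end{equation}
where $\mathbb C$ is the face-edge incidence matrix and $\mathbf i$ is a discrete solenoidal field. Solutions of \eqref{main} serve as source fields in computational electromagnetics.

The standard method is the \emph{spanning tree technique} (STT) \cite{WF,DS10}. It sets $\mathbf h$ to zero on a spanning tree, and then repeatedly uses a face with two known edges to compute the third one. It may \emph{stall}, with unknown edges left and no usable face. Each stall has to be paid for, with a symbolic unknown \cite{DS11} or with a double integral \cite{AV}.

Pitassi, Ghiloni and Specogna \cite{PGS} proved that STT terminates for some tree if and only if $\K$ is collapsible. Their experiments show a sharp contrast. Greedy collapsing succeeded on all their meshes from boundary value problems and almost always on a thick Bing's house, but never on their Furch balls. This raises two questions. Is there a reason why meshes that are fit for computation should be collapsible? And what exactly goes wrong on the other meshes?

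On the first question, the known results restrict either the domain or the way the mesh is produced. Every mesh of a convex $3$-polytope is collapsible \cite{Chi}, and Adiprasito and Benedetti extended this to tight complexes \cite{ABtight}. For a general manifold, a smooth Morse function can be reproduced on a specially built triangulation \cite{Gal}, or after sufficiently many barycentric subdivisions \cite{Ben}. Neither result covers an unstructured mesh of a general domain. On the second question, complicated knots made of few edges prevent collapsibility \cite{Bing,Goo,Lic,BZ}; a recent bound in terms of bridge numbers is in \cite{BM}. These results give only necessary conditions for collapsibility.

The aim of this paper is to answer both questions. Let $s(\K)$ be the least number of stalls, over all spanning trees and all ways of restarting. It is also the least number of critical edges of an acyclic matching on $\K$. There are three contributions.

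Firstly, we compute $s(\K)$ on meshes that resolve the domain (Theorem~\ref{fine}). Let $\Omega\subset\R^3$ be any compact connected polyhedron with Lipschitz boundary. If the circumradii of the tetrahedra are below a threshold depending only on $\Omega$, then $s(\K)$ is the least number of $1$-handles in a handle decomposition of $\Omega$. For a ball this number is zero, and we give a rule for choosing the tree. All that the proof needs is that linear finite elements approximate the single function $|x|^2/2$ well in $W^{1,\infty}$.

Secondly, we give an exact criterion for every triangulation of a compact connected $3$-manifold (Theorem~\ref{group}). Let $\pi$ be the fundamental group of the complement of the edges. The loops near a vertex form a subgroup of $\pi$, defined up to conjugacy. STT terminates on a tree if and only if these subgroups, transported along the tree, generate $\pi$. Moreover, $s(\K)$ is the least number of elements that must be added to \emph{arbitrary} conjugates of these subgroups in order to generate $\pi$. The proof uses the foldings of Stallings \cite{Sta} and adapts an argument on subgroups of free groups from \cite{SW,Pud,DSi}.

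Thirdly, we deduce which changes of a mesh can help. Removing $n$ stalls by refinement takes at least $n$ new vertices on interior edges (Corollary~\ref{refine}). Also, a triangulated $3$-ball is collapsible if and only if it can be swept in such a way that no edge has an interior minimum (Corollary~\ref{sweep}).

Sections~\ref{notation} and~\ref{morse} contain the notation and the tools from discrete Morse theory. The two theorems are proved in Sections~\ref{fine_sec} and~\ref{group_sec}, which are independent of each other. Examples follow in Section~\ref{examples}, and Section~\ref{conclusions} says what remains open.

\section{Notation}\label{notation}

Throughout, $\Omega$ is a compact connected piecewise linear (PL) $3$-manifold and $\K$ is a simplicial PL triangulation of it, with $\vc$ vertices and edge set $\E$. Its cells are vertices, edges, faces and tetrahedra, and $\partial\K$ is the boundary subcomplex. We call $\K$ a \emph{mesh} if $\Omega\subset\R^3$ and all cells are straight. The boundary of $\Omega\subset\R^3$ is \emph{Lipschitz} if, near each boundary point and in suitable orthogonal coordinates, $\Omega$ is the epigraph of a Lipschitz function. Homology has coefficients in $\mathbb Z/2$.

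A set $A\subset\E$ is \emph{closed} if no face has exactly two edges in $A$. The smallest closed set containing $S\subset\E$ is denoted by $\overline S$. It consists of the edges that STT can compute from values given on $S$. We call $S$ \emph{sufficient} if $\overline S=\E$. Thus STT terminates on a spanning tree if and only if the tree is sufficient.

A step of STT never joins two connected components of the graph of known edges. Hence every sufficient set contains a spanning tree. Its other edges are those whose values must be supplied from outside.

\begin{definition}[Number of stalls, genus]
We set
\[
s(\K)=\min\{|S| : S\subset\E\text{ is sufficient}\}-(\vc-1).
\]
We denote by $g(\Omega)$ the least number of $1$-handles in a handle decomposition of $\Omega$.
\end{definition}

The number $g(\Omega)$ is the Heegaard genus of $\Omega$, for splittings with the whole boundary on one side. If $\Omega$ is a ball, then $g(\Omega)=0$, and $s(\K)=0$ if and only if $\K$ is collapsible \cite[Section~4.2]{PGS}; the proof given there is combinatorial and does not use coordinates.

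\section{Discrete Morse theory}\label{morse}

\subsection{Acyclic matchings and stalls}

A \emph{matching} on a set of cells is a family of disjoint pairs $(\sigma,\tau)$, where $\sigma$ is a facet of $\tau$. Unmatched cells are \emph{critical}. The matching is \emph{acyclic} if there is no cyclic sequence of two or more distinct pairs in which each $\sigma_i$ is a facet of $\tau_{i+1}$.

We use two standard facts \cite{For,Koz}. A complex is collapsible if and only if it has an acyclic matching whose only critical cell is a vertex. If $X_0\subset\dots\subset X_n$ are subcomplexes, then a union of acyclic matchings on the sets $X_i\setminus X_{i-1}$ is acyclic.

\begin{lemma}\label{basic}
If an acyclic matching on $\K$ has $c_k$ critical $k$-cells, then the edges not matched with faces form a sufficient set, and
\[
g(\Omega)\le s(\K)\le c_1-c_0+1\le c_1 .
\]
Some acyclic matching has $c_1=s(\K)$.
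\end{lemma}

\begin{proof}
By acyclicity, the edge-face pairs can be ordered so that the face of each pair contains no edge of a later pair. STT can use them in this order. The remaining edges therefore form a sufficient set, and there are $\vc-c_0+c_1$ of them. Since $c_0\ge1$, the last two inequalities follow.

Now let $S$ be sufficient, with $\vc-1+s(\K)$ elements. Root a spanning tree in $S$ and match every other vertex with its edge towards the root. Match every edge outside $S$ with the face used to compute it. This matching is acyclic and has $s(\K)$ critical edges.

Let $X$ consist of the $1$-skeleton and the faces just used. It collapses onto the graph $S$. After attaching an exterior collar to $\Omega$, a regular neighborhood of $X$ is thus a handlebody with $s(\K)$ handles of index $1$. Adding the remaining faces and the tetrahedra attaches handles of index $2$ and $3$, and produces a copy of $\Omega$ \cite[Chapters 3 and 6]{RS}. Hence $g(\Omega)\le s(\K)$.
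\end{proof}

\subsection{Two-dimensional complexes}

In dimension two the tree-cotree construction never fails. We need this well-known fact in relative form.

\begin{lemma}\label{surface}
Let $X$ be a finite complex of dimension at most $2$ in which every edge lies in at most two faces, and let $X'$ be a subcomplex, possibly empty. Then $X\setminus X'$ has an acyclic matching with $\dim H_k(X,X')$ critical $k$-cells for each $k$. If $X$ is connected and $X'$ is empty, the critical vertex and the spanning tree of edges matched with vertices can be prescribed.
\end{lemma}

\begin{proof}
Contract $X'$, if it is nonempty, to one node in the $1$-skeleton of $X$. Take a maximal forest of the resulting graph and root its trees, using the contracted node as a root. Match every non-root vertex with its edge towards the root. The number of pairs is the rank of the relative boundary operator $\partial_1$.

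Form a second graph whose nodes are the faces of $X\setminus X'$ and a node $\infty$. Each edge of $X\setminus X'$ outside the forest gives an arc joining the faces that contain it, with $\infty$ in place of any missing face. Take a maximal forest, use $\infty$ as one of its roots, and match every non-root face with the edge leading towards its root. The number of pairs is the rank of the matrix $\partial_2$ with the rows of the first forest deleted. This is the rank of $\partial_2$ itself, because a relative $1$-cycle supported on the first forest is zero.

Both families of pairs follow rooted forests, so the matching is acyclic. The two rank computations give the numbers of critical cells.
\end{proof}

\subsection{Acyclic matchings induced by concave functions}

Let $\K$ be a mesh, and let $\phi:\Omega\to\R$ be continuous and strictly concave on every cell. Put
\[
\Omega_t=\{\phi\le t\},\qquad \Omega^t=\{\phi>t\},\qquad
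\K(t)=\{\sigma\in\K:\sigma\subset\Omega_t\}.
\]
We order the cells by the maximum of $\phi$. Orders of this kind are used for linear functions in \cite{Chi,ABtight}, and for distance functions, also relative to the boundary, in \cite{ABconv}.

\begin{lemma}\label{concave}
Let $a<b$.
\begin{enumerate}
\item[(a)] Suppose that $\Omega_{t'}\subset\Omega_t$ induces an isomorphism in homology whenever $a\le t'<t\le b$. Then $\K(b)\setminus\K(a)$ has an acyclic matching without critical cells.
\item[(b)] Suppose that $\Omega^{t}\subset\Omega^{t'}$ induces an isomorphism in homology whenever $a\le t'<t\le b$. Then $\K(b)\setminus\K(a)$ has an acyclic matching with $\dim H_k(\Omega_b,\Omega_a)$ critical $k$-cells for each $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that $\Omega_t$ deformation retracts onto $\K(t)$. A cell $\sigma\notin\K(t)$ has a point $o$ in its relative interior with $\phi(o)>t$. By concavity, a ray from $o$ that has entered $\Omega_t$ stays in $\Omega_t$ until it leaves $\sigma$. Radial projection from $o$ therefore deforms $\sigma\cap\Omega_t$ onto $\partial\sigma\cap\Omega_t$. We do this for all such cells, in order of decreasing dimension. Doing it only for cells outside $\partial\K$ deforms $\Omega_t\cup\partial\Omega$ onto $\K(t)\cup\partial\K$.

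Next we divide the cells into blocks. On each cell, $\phi$ has a unique maximum point. The \emph{block} of $p$ is the set of cells whose maximum point is $p$. Suppose it is nonempty, and let $\rho$ be the cell containing $p$ in its relative interior. Every cell $\sigma$ of the block contains $\rho$. The cells between $\rho$ and $\sigma$ are in the block too, and the other cells of $\partial\sigma$ have a strictly smaller maximum. So the block is
\[
\{\rho\}\cup\{\rho*\lambda:\lambda\in\Lambda_p\}
\]
for a subcomplex $\Lambda_p$ of the link of $\rho$, where $*$ denotes the join. Since $\Omega$ is a $3$-manifold, Lemma~\ref{surface} applies to $\Lambda_p$.

Given $t\in(a,b]$, take $t'\in[a,t)$ so that no cell has its maximum in $(t',t)$. The chain complex of $(\K(t),\K(t'))$ is then the direct sum of the chain complexes of the blocks with $\phi(p)=t$. The summand of $p$ is the augmented chain complex of $\Lambda_p$, with shifted degrees.

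(a) All summands have zero homology. Hence each $\Lambda_p$ is nonempty and has the homology of a point. Lemma~\ref{surface} gives a matching on $\Lambda_p$ whose only critical cell is a vertex $w$, which we may choose freely. Join all its pairs with $\rho$, and match $\rho$ with $\rho*w$. This is an acyclic matching of the whole block. Take the union over all blocks.

(b) For compact sets $X'\subset X$ in $\R^3$, Alexander duality \cite[Section~6.2]{Spa} gives
\[
\check H^k(X,X')\cong H_{3-k}(\R^3\setminus X',\R^3\setminus X).
\]
Take $X=\Omega_t\cup\partial\Omega$ and $X'=\Omega_{t'}\cup\partial\Omega$. The set $\R^3\setminus X$ is the disjoint union of the open sets $\R^3\setminus\Omega$ and $\Omega^t\setminus\partial\Omega$. The latter is the interior of the manifold $\Omega^t$ and has the same homology. The same holds for $t'$, so the right-hand side vanishes by hypothesis. Consequently
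\[
H_*\big(\K(t)\cup\partial\K,\ \K(t')\cup\partial\K\big)=0 .
\]
Thus the part of each block outside $\partial\K$ has zero homology.

If $p\notin\partial\Omega$, this part is the whole block, and we match it as in (a). If $p\in\partial\Omega$, it is $\{\rho*\lambda:\lambda\in\Lambda_p\setminus\Lambda'_p\}$ for a subcomplex $\Lambda_p'$ with $H_*(\Lambda_p,\Lambda'_p)=0$. Lemma~\ref{surface} matches it without critical cells.

Put $P=\partial\K\cap\K(b)$. Using the subcomplexes $\K(t)\cup P$, we obtain an acyclic matching of all cells of $\K(b)\setminus(\K(a)\cup P)$. We also obtain $H_*(\K(b),\K(a)\cup P)=0$, and hence
\[
H_*(P,P\cap\K(a))\cong H_*(\K(b),\K(a))\cong H_*(\Omega_b,\Omega_a).
\]
The cells left over are those of $P\setminus\K(a)$. As $P$ lies in the surface $\partial\K$, Lemma~\ref{surface} completes the proof.
\end{proof}

\section{Optimal acyclic matchings on meshes with small circumradii}\label{fine_sec}

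In this section $\Omega\subset\R^3$ is a compact connected polyhedron with Lipschitz boundary.

\subsection{Statement and informal description}

\begin{definition}[Resolution]
The \emph{resolution} of a mesh $\K$ is
\[
\eta(\K)=\inf_u\ \big\|\nabla\big(u-\tfrac12|x|^2\big)\big\|_{L^\infty(\Omega)},
\]
where $u$ ranges over the continuous functions that are affine on each tetrahedron.
\end{definition}

On a tetrahedron with circumcenter $z$, the affine interpolant of $|x|^2/2$ has gradient $z$. Hence
\begin{equation}\label{radius}
\eta(\K)\le\text{the largest circumradius of a tetrahedron of }\K .
\end{equation}
So $\eta(\K)$ tends to zero with the mesh size for shape regular meshes. It also does so for meshes with bounded ratio of circumradius to longest edge, which may contain slivers and needles, and for tensor product grids of any aspect ratio that are triangulated without new vertices. By definition, it tends to zero along every sequence of meshes whose linear finite elements approximate smooth functions in $W^{1,\infty}$.

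\begin{theorem}\label{fine}
Let $\Omega\subset\R^3$ be a compact connected polyhedron with Lipschitz boundary and Euler characteristic $\chi$, and let $g=g(\Omega)$. There is $\eta_0>0$, depending only on $\Omega$, such that every mesh $\K$ of $\Omega$ with $\eta(\K)<\eta_0$ has an acyclic matching with
\[
(c_0,c_1,c_2,c_3)=(1,\ g,\ g+\chi-1,\ 0)
\]
critical cells. None of these numbers can be lowered on any triangulation of $\Omega$. In particular, these meshes satisfy $s(\K)=g(\Omega)$, and they are collapsible if $\Omega$ is a ball.
\end{theorem}

The natural attempt is to sample a smooth Morse function at the vertices. It meets two difficulties. On flat tetrahedra, the gradient of the interpolant can be far from the true gradient, which may create spurious critical cells. Near a critical point the true gradient is small, so even small errors matter, and we have no general way to cancel the resulting critical cells in a three-dimensional mesh.

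To overcome the first difficulty we do not interpolate. We add to the smooth function a multiple of $u-|x|^2/2$, which is concave on every cell and has a small gradient. To overcome the second one, we move every critical point out through the boundary. Spurious critical cells can then occur only on the surface $\partial\K$, where Lemma~\ref{surface} removes them.

\subsection{Moving the critical points out of the domain}

A vector $\xi$ is \emph{inward} at $x\in\Omega$ if $x'+t\xi'\in\Omega$ for all $x'\in\Omega$ near $x$, all $\xi'$ near $\xi$ and all small $t>0$. The inward vectors at $x$ form an open convex cone, and each of them is also inward at nearby points. The cone is nonempty by the Lipschitz assumption. It is $\R^3$ at an interior point, and an open half-space where the boundary is smooth. The forward flow of a smooth field that is everywhere inward preserves $\Omega$.

Let $F$ be smooth near $\Omega$. We call $x\in\Omega$ \emph{descending} if $\nabla F(x)\cdot\xi<0$ for some inward vector $\xi$, and \emph{ascending} if $\nabla F(x)\cdot\xi>0$ for some inward vector $\xi$. Both conditions are open. Both hold at an interior point that is not critical, and at a smooth boundary point that is not critical for $F|_{\partial\Omega}$.

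\begin{lemma}\label{function}
Suppose that $\Omega$ has a handle decomposition with $m_k$ handles of index $k$, and that $m_3=0$. Put $m=m_0+m_1+m_2$. There are a function $F$, smooth near $\Omega$, and numbers $a_1<b_1<\dots<a_m<b_m$, with $a_1<\min_\Omega F$, such that:
\begin{enumerate}
\item[(i)] every point of $\Omega$ whose value lies outside $\bigcup_j(a_j,b_j)$ is descending;
\item[(ii)] every point of $\Omega$ whose value lies in $\bigcup_j[a_j,b_j]$ is ascending;
\item[(iii)] $H_*(\Omega\cap\{F\le b_j\},\Omega\cap\{F\le a_j\})$ is one-dimensional for each $j$, and it lies in degree $k$ for exactly $m_k$ indices $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: a Morse function.} By a partition of unity there is a smooth field $\xi$ on $\R^3$ that is inward along $\partial\Omega$. Its flow defines a two-sided collar of $\partial\Omega$. The flow time $\tau$ from $\partial\Omega$ is continuous on the collar and has derivative $1$ along $\xi$. In each flow box, $\tau$ is the flow coordinate minus a continuous function of the other two coordinates. Smoothing that function and patching by a fixed partition of unity, we get a smooth $\tilde\tau$, as close to $\tau$ as we wish, whose derivative along $\xi$ is positive.

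For a suitable small $\tau_0>0$, the surface $\tilde\tau=\tau_0$ meets each flow segment of the inner collar exactly once. It therefore bounds a smooth compact domain $\Omega'$ in the interior of $\Omega$, homeomorphic to $\Omega$. Smooth and PL structures are unique in dimension three \cite{Moi,Mun}. Hence $\Omega'$ has a Morse function $F_0$ with $m_k$ critical points of index $k$, with distinct critical values, and with $\partial\Omega'$ as its regular top level \cite{Mil}. We may assume that $F_0=-\tilde\tau$ near $\partial\Omega'$, and we extend it by this formula to a neighborhood of $\Omega$.

Every point of $\Omega$ other than the critical points $x_1,\dots,x_m$ is descending for $F_0$. The values of $F_0$ on $\partial\Omega$ exceed all critical values.

\emph{Step 2: tubes.} The index $k_j$ of $x_j$ is at most $2$. So there are coordinates $(y,z)\in\R^2\times\R$ centered at $x_j$ in which
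\begin{equation}\label{normal}
F_0=F_0(x_j)+Q_j(y)+z^2,\qquad Q_j(y)=\pm y_1^2\pm y_2^2,
\end{equation}
where $Q_j$ has index $k_j$.

Continue the positive $z$-axis to a smooth arc, along which $F_0$ has positive derivative, until it crosses $\partial\Omega$ transversally inside a flat face. Such an arc exists. Indeed, take an ascending gradient-like field equal to $-\xi$ outside $\Omega'$. The points that flow to a critical point or to an edge of the polyhedron form a set of measure zero, since no index is $3$. After a small deviation we can thus follow a flow line. By general position the $m$ arcs can be taken disjoint.

Extend $y$ to normal coordinates along the arc, and extend $z>0$ by solving \eqref{normal}. For small $r\in(0,1)$ this gives disjoint tubes
\[
|y|<r,\qquad -r<z<\ell_j,
\]
in which \eqref{normal} holds and $\Omega$ is given by $z\le\psi^0_j(y)$. Here $\psi_j^0$ is smooth, with values in a compact subset of $(0,\ell_j)$.

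\emph{Step 3: dents.} Take a small $\epsilon\in(0,r^2/4)$. Choose a smooth $\psi_j\le\psi_j^0$ that equals $|y|^2-\epsilon$ for $|y|^2\le2\epsilon$, is positive elsewhere, and equals $\psi^0_j$ near $|y|=r$. Remove the set $z>\psi_j(y)$ from each tube, and call the remaining domain $\Omega^*$. It contains no critical point of $F_0$. A diffeomorphism of $\R^3$, supported in the tubes and changing only $z$, carries $\Omega$ onto $\Omega^*$. It suffices to obtain (i)--(iii) on $\Omega^*$ and to pull the function back.

At a point of the graph of $\psi_j$ with $z>0$, the vector $-\partial_z$ is inward and decreases $F_0$. On the part of the graph with $z\le0$, the restriction of $F_0$ is
\[
F_0(x_j)+Q_j(y)+(|y|^2-\epsilon)^2,\qquad |y|^2\le\epsilon .
\]
Its partial derivatives are $2y_i\big(\pm1+2(|y|^2-\epsilon)\big)$. Its only critical point is therefore $p_j=(0,-\epsilon)$, which is nondegenerate of index $k_j$. At $p_j$ the inward vector $-\partial_z$ increases $F_0$. Thus each $p_j$ is ascending, and every other point of $\Omega^*$ is descending. For small $\epsilon$, the values $F_0(p_j)$ are distinct and smaller than $\min_{\partial\Omega}F_0$. Below this minimum the boundary of $\Omega^*$ is smooth.

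Near each $p_j$, add to $F_0$ a small multiple of a cutoff function that equals $1$ around $p_j$. This creates no critical point of the function or of its restriction to the boundary. By Sard's theorem, we can choose the multiples so that $p_j$ is the only critical point of the restriction at its level. Call the result $F$, number the $p_j$ by increasing value, and take a short interval $[a_j,b_j]$ centered at $F(p_j)$. Then (i) and (ii) hold. A minimum point of $F$ is not descending, so $\min F=F(p_1)>a_1$.

Finally, we use Morse theory on manifolds with boundary \cite{Lau}: passing a nondegenerate critical point of index $k$ of the restriction to the boundary, at which the gradient points inwards, attaches one $k$-cell to the sublevel set, up to homotopy. This gives (iii).
\end{proof}

\subsection{Transfer to the mesh}

\begin{proof}[Proof of Theorem~\ref{fine}]
Take a handle decomposition with $g$ handles of index $1$. Since $\Omega$ is connected and has nonempty boundary, we may cancel all $3$-handles against $2$-handles. By minimality there is only one $0$-handle. There are then $g+\chi-1$ handles of index $2$. Apply Lemma~\ref{function}, and put $b_0=a_1$ and $a_{m+1}=\max(b_m,\max_\Omega F)+1$.

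We call $[b_j,a_{j+1}]$, for $0\le j\le m$, the descending intervals, and $[a_j,b_j]$ the ascending intervals. By compactness and a partition of unity, there are $\delta\in(0,1)$ and $M>0$ with the following property. Each of these intervals $[a,b]$ has a smooth field $\xi$, inward on all of $\Omega$, with $|\xi|\le M$ and
\[
\nabla F\cdot\xi\le-1\quad\text{(descending case)},\qquad
\nabla F\cdot\xi\ge1\quad\text{(ascending case)}
\]
at all points of $\Omega$ where $a-3\delta\le F\le b+3\delta$.

Fix $C>\max_\Omega\|\nabla^2F\|$, and let $d$ be the diameter of $\Omega$ in its path metric. Choose $\eta_0>0$ such that
\[
C\eta_0d\le\delta,\qquad C\eta_0M\le\tfrac12 .
\]
None of these choices involves a mesh.

Now let $\eta(\K)<\eta_0$. Choose $u$ so that $q=u-|x|^2/2$ has $|\nabla q|\le\eta_0$ on every tetrahedron, and add a constant so that $q$ vanishes somewhere. Set
\begin{equation}\label{phi}
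\phi=F+Cq .
\end{equation}
On each tetrahedron the Hessian of $\phi$ is $\nabla^2F-CI$, so $\phi$ is strictly concave on every cell. The function $q$ is $\eta_0$-Lipschitz along paths in $\Omega$. Therefore $|\phi-F|\le\delta$, and $Cq$ changes at rate at most $1/2$ along the flow of any of our fields.

Let $[a,b]$ be a descending interval. Along its flow, $\phi$ decreases at rate at least $1/2$ as long as its value is in $[a-2\delta,b+2\delta]$. Consider the subsets
\[
\{\phi\le t\}\quad\text{and}\quad\{F\le t\},\qquad a-\delta\le t\le b+\delta,
\]
of $\Omega$. Each is preserved by the forward flow. After a fixed finite time, each has been carried into $\{F\le a-2\delta\}$, which lies in all of them. So every inclusion between two of these sets is a homotopy equivalence. By Lemma~\ref{concave}(a), the cells of $\K(b)\setminus\K(a)$ can be matched without critical cells.

On an ascending interval $[a_j,b_j]$, the function $\phi$ likewise increases at rate at least $1/2$. The sets $\{\phi>t\}$, for $a_j\le t\le b_j$, are preserved by the flow and are carried into the smallest of them. So Lemma~\ref{concave}(b) applies. Both $a_j$ and $b_j$ belong to descending intervals, and the previous paragraph gives
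\begin{align*}
H_*(\{\phi\le b_j\},\{\phi\le a_j\})
&\cong H_*(\{F\le b_j+\delta\},\{F\le a_j+\delta\})\\
&\cong H_*(\{F\le b_j\},\{F\le a_j\}).
\end{align*}
By Lemma~\ref{function}(iii), this interval contributes exactly one critical cell, whose dimension is the index of the corresponding handle.

The set $\{\phi\le a_1\}$ is homotopy equivalent to $\{F\le a_1\}$, so it is empty. Moreover $\K(a_{m+1})=\K$. The union of all our matchings is thus an acyclic matching on $\K$ with the stated critical cells.

For optimality, take any acyclic matching on any triangulation of $\Omega$. It has $c_0\ge1$, and Lemma~\ref{basic} gives $c_1\ge c_1-c_0+1\ge g$. It follows that $c_2=\chi-c_0+c_1+c_3\ge g+\chi-1$. The same lemma gives $s(\K)=g$ for our meshes.
\end{proof}

\subsection{Choice of the spanning tree}

Let $\Omega$ be a ball, so that $m=1$. The proof then tells us which trees to use. Keep its notation, and let $P$ be the complex of boundary cells on which $\phi\le b_1$. Call an edge $vw$ \emph{downhill from $v$} if the maximum of $\phi$ on it is attained at $v$.

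\begin{corollary}\label{tree}
Let $\Omega$ be a polyhedral ball with Lipschitz boundary, and let $\K$ be a mesh of it with $\eta(\K)<\eta_0$. Then $P$ is nonempty and connected, and every vertex outside $P$ has a downhill edge. Take any spanning tree of $P$, and add any one downhill edge from each vertex outside $P$. The result is a spanning tree of $\K$ on which STT terminates.
\end{corollary}

\begin{proof}
In the proof of Lemma~\ref{concave}(b), applied to $[a_1,b_1]$, the complex $P$ has the homology of a point, and its spanning tree can be prescribed. A vertex $v\notin P$ either has $\phi(v)>b_1$ or is an interior vertex. In both cases its block is matched as in part (a) of that lemma. So $v$ can be matched with $vw$ for any vertex $w$ of the nonempty complex $\Lambda_v$, and these are exactly the downhill edges from $v$. There is no critical edge, so by Lemma~\ref{basic} the $\vc-1$ chosen edges are sufficient.
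\end{proof}

If all circumradii are smaller than $\eta_0$, we may take for $u$ the nodal interpolant, up to a constant. Then $vw$ is downhill from $v$ exactly when
\[
\nabla F(v)\cdot(w-v)+\tfrac C2\,|w-v|^2\le0 .
\]
The same $F$ and $C$ serve for all such meshes of $\Omega$.

\section{Tree-cotree techniques and knot groups}\label{group_sec}

We return to an arbitrary triangulation $\K$ of a compact connected $3$-manifold $\Omega$.

\subsection{Vertex groups}

Let $L\subset\Omega$ be the union of the edges, and let $\pi=\pi_1(\Omega\setminus L)$. Let $D$ be the graph whose nodes are the faces and the tetrahedra of $\K$, with an arc for each incidence. It is a subcomplex of the barycentric subdivision, and $\Omega\setminus L$ deformation retracts onto it. So $\pi=\pi_1(D)$.

For a cell $\rho$, let $D_\rho$ be the subgraph spanned by the nodes containing $\rho$. It is connected, and it is a deformation retract of the open star of $\rho$ with $L$ removed. If $\rho$ is an interior edge, $D_\rho$ is a cycle, a \emph{meridian} of the edge. If $\rho$ is a boundary edge, a face or a tetrahedron, $D_\rho$ is a tree.

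\begin{definition}[Vertex group]
The \emph{vertex group} $G_v$ of a vertex $v$ is the image of $\pi_1(D_v)$ in $\pi$. It is defined up to conjugacy. Its elements are represented by loops in $\Omega\setminus L$ arbitrarily close to $v$.
\end{definition}

Let $Y$ be the disjoint union of the graphs $D_v$, with its natural map to $D$. Its nodes are the pairs $(\sigma,v)$, where $\sigma$ is a face or a tetrahedron and $v$ is a vertex of $\sigma$. Fix a tetrahedron $c_e$ containing each edge $e$. Given $S\subset\E$, form a graph $Y[S]$ by adding to $Y$, for each $e=vw$ in $S$, an arc from $(c_e,v)$ to $(c_e,w)$. Map this arc to the node $c_e$.

If $S$ is connected and spanning, then $\pi_1(Y[S])$ is the free product of the groups $\pi_1(D_v)$ and a free group of rank $|S|-\vc+1$. In particular, a spanning tree $T$ selects one conjugate of each vertex group, up to a common conjugation. We call these the vertex groups \emph{transported along $T$}.

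\begin{theorem}\label{group}
Let $\K$ be a triangulation of a compact connected $3$-manifold.
\begin{enumerate}
\item[(a)] STT terminates on a spanning tree $T$ if and only if the vertex groups transported along $T$ generate $\pi$.
\item[(b)] $s(\K)$ is the least integer $s\ge0$ such that $\pi$ is generated by $s$ elements together with one conjugate of each vertex group.
\end{enumerate}
In particular, a triangulated $3$-ball is collapsible if and only if $\pi$ is generated by one conjugate of each vertex group.
\end{theorem}

The point of (b) is that the conjugates are arbitrary. They may come from long paths that have no relation to the edges of $\K$.

\subsection{The spanning tree technique as a folding process}

We say that a graph with a map to $D$ \emph{generates} if it is connected and its fundamental group maps onto $\pi$. A map of graphs sending arcs to arcs is an \emph{immersion} if distinct arcs with a common endpoint have distinct images.

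An immersion that generates is injective on nodes \cite{Sta}. Indeed, suppose that $y$ and $y'$ have the same image. A reduced path from $y$ to $y'$ maps to a reduced loop, which is also the image of a reduced loop at $y$. A path has at most one lift starting at $y$, so $y'=y$.

Let $A\subset\E$ be closed. On the vertices of a face or a tetrahedron, the relation ``equal or joined by an edge of $A$'' is an equivalence relation. Let $Y_A$ be the quotient of $Y$ defined as follows. Its nodes over $\sigma$ are the equivalence classes in $\sigma$. Its arcs over an incidence $f\subset c$ are the classes in $f$, each joined to the class in $c$ that contains it. Distinct classes in $f$ lie in distinct classes in $c$, so $Y_A\to D$ is an immersion. It is injective on nodes exactly when $A=\E$.

\begin{lemma}\label{sufficient}
A set $S\subset\E$ is sufficient if and only if $Y[S]$ generates.
\end{lemma}

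\begin{proof}
The map $Y[S]\to D$ factors through a surjection onto $Y_{\overline S}$. If $Y[S]$ generates, so does the immersed graph $Y_{\overline S}$, and hence $\overline S=\E$.

Conversely, call two nodes of $Y[S]$ over the same node of $D$ \emph{tied} if they are joined by a path whose image is a null-homotopic loop. This is an equivalence relation. Let $A$ be the set of edges $vw$ such that $(\sigma,v)$ and $(\sigma,w)$ are tied for every node $\sigma$ of $D_{vw}$. It is enough to check this for one $\sigma$, because $D_{vw}$ is connected and lies in both $D_v$ and $D_w$. Thus $S\subset A$. Transitivity over a face shows that $A$ is closed.

If $S$ is sufficient, then $Y[S]$ is connected and $A=\E$. So any two nodes with the same image are tied. Given a loop in $D$, lift its arcs one by one, and connect consecutive lifts by paths with null-homotopic image. This shows that $Y[S]$ generates.
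\end{proof}

The next lemma replaces arbitrary paths by edges. It adapts, to the possibly disconnected graph $Y_A$, the argument that replaces additional generators of a subgroup of a free group by identifications of nodes; see \cite{SW,Pud} and \cite[Lemma~3.13]{DSi}.

\begin{lemma}\label{fold}
Let $A\subset\E$ be closed. Let $Z$ be a finite graph containing $Y_A$, with a map to $D$ that extends the map of $Y_A$ and sends arcs to arcs. Suppose that $Z$ generates, and let
\[
k=\#\{\text{arcs of $Z$ outside }Y_A\}-\#\{\text{nodes of $Z$ outside }Y_A\}.
\]
Then $A\cup S$ is sufficient for some set $S$ of at most $k$ edges.
\end{lemma}

\begin{proof}
We have $k\ge0$, because $Z$ is connected and $Y_A$ is nonempty. So there is nothing to prove if $A=\E$. We use induction on the number of arcs outside $Y_A$, for all closed sets $A$ at once.

If $A\ne\E$, then $Z\to D$ is not injective on nodes, so it is not an immersion. There are distinct arcs $\alpha,\alpha'$ with a common endpoint and the same image. Since $Y_A$ is immersed, we may assume that $\alpha'$ is outside $Y_A$. Let $y,y'$ be the other endpoints. There are three cases.

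If $y=y'$, delete $\alpha'$. The graph still generates and $k$ decreases, so induction applies.

If $y\ne y'$ and at least one of them is outside $Y_A$, identify them and delete $\alpha'$. The new graph generates and still contains $Y_A$. It has one arc and one node fewer outside $Y_A$, so $k$ is unchanged and induction applies.

Otherwise $y$ and $y'$ are distinct nodes of $Y_A$. They are the classes of two vertices $v,w$ of one cell. Let $A'$ be the closure of $A\cup\{vw\}$. In $Z$, replace the subgraph $Y_A$ by its quotient $Y_{A'}$. Now $\alpha$ and $\alpha'$ have the same endpoints, and we delete $\alpha'$. The resulting graph generates and contains $Y_{A'}$, and its count is $k-1$. By induction, $A'\cup S'$ is sufficient for some $S'$ with $|S'|\le k-1$. Take $S=S'\cup\{vw\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{group}]
Part (a) is Lemma~\ref{sufficient} for $S=T$. Applied to a smallest sufficient set, the same lemma shows that $\pi$ is generated by $s(\K)$ elements and one conjugate of each vertex group.

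Conversely, suppose that $s$ elements and one conjugate of each vertex group generate $\pi$. Add to $Y=Y_\emptyset$ a new node over the base point of $D$. Join it to each $D_v$ by a new path, mapped to a path in $D$ that determines the given conjugate. Attach to it $s$ new loops, mapped to the given elements. Inserting a backtrack if necessary, we may assume that all these paths and loops have positive length.

The resulting graph generates. Each new path or loop has one more arc than it has interior nodes, so $k=\vc+s-1$. Lemma~\ref{fold} gives a sufficient set with at most this many edges. Hence $s(\K)\le s$.
\end{proof}

\subsection{Refinements and sweeps}

Theorem~\ref{group}(b) involves only the position of the vertices and edges in $\Omega$. We can therefore compare triangulations whose faces are unrelated.

\begin{corollary}\label{refine}
Let $\K$ and $\K'$ be PL triangulations of $\Omega$. Suppose that every edge of $\K$ is a union of edges of $\K'$. Let $n$ be the number of vertices of $\K'$ in the relative interiors of interior edges of $\K$. Then
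\[
s(\K')\ge s(\K)-n .
\]
\end{corollary}

\begin{proof}
Let $L'\supset L$ be the union of the edges of $\K'$. By general position, $\pi_1(\Omega\setminus L')\to\pi$ is onto. Consider a vertex of $\K'$ in the relative interior of a cell $\rho$ of $\K$. Its group is represented by loops in the open star of $\rho$, so it maps into a conjugate of the image of $\pi_1(D_\rho)$. This image is a vertex group if $\rho$ is a vertex. It is cyclic if $\rho$ is an interior edge, and trivial otherwise.

By Theorem~\ref{group}(b) for $\K'$, the group $\pi$ is thus generated by $s(\K')+n$ elements and one conjugate of each vertex group of $\K$. Now apply Theorem~\ref{group}(b) to $\K$.
\end{proof}

For example, no refinement inside the tetrahedra and faces, however fine, makes a non-collapsible ball collapsible. Also, the flip that replaces three tetrahedra around an edge by two always preserves collapsibility.

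A \emph{sweep} of $\K$ is a subdivision $\K'$ with a total order of its vertices, such that for every vertex except the first, the earlier vertices span a nonempty connected subcomplex of its link. An \emph{edge minimum} is a vertex of $\K'$ in the relative interior of an edge of $\K$ that comes before both of its neighbors on that edge. Edge minima play the role of the minima counted by the bridge number of a knot.

\begin{corollary}\label{sweep}
A triangulated $3$-ball is collapsible if and only if it has a sweep without edge minima.
\end{corollary}

\begin{proof}
Suppose that $\K$ is collapsible. Build it from a vertex by reversing the collapses. When a pair $\sigma\subset\tau$ is added, list first the barycenter of $\tau$ and then that of $\sigma$. In the barycentric subdivision, the earlier part of the link of the first point is $\partial\tau$ without the open cell $\sigma$. For the second point it is a cone with apex the barycenter of $\tau$. Both are nonempty and connected. The midpoint of each edge comes after at least one endpoint, so there is no edge minimum.

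Conversely, take a sweep $\K'$ without edge minima. Join every vertex $w$ except the first to an earlier neighbor $w'$. If $w$ is inside an edge of $\K$, choose $w'$ on that edge. This gives a spanning tree $T'$ of $\K'$. STT terminates on it: once the edges among earlier vertices are known, the edge $ww'$ and the connectedness of the earlier part of the link give all edges from $w$ to earlier vertices. By Theorem~\ref{group}(a), the images in $\pi$ of the vertex groups of $\K'$, transported along $T'$, generate $\pi$.

The image is trivial if $w\notin L$, or if $w$ is inside a boundary edge of $\K$. If $w$ is inside an interior edge of $\K$, the image is generated by the meridian of $ww'$. This loop also belongs to the transported group of $w'$, so the group of $w$ can be omitted. Omitting such vertices from the last to the first, we are left with a subgroup of one conjugate of each vertex group of $\K$. Theorem~\ref{group}(b) gives $s(\K)=0$.
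\end{proof}

For instance, take a PL triangulation of a convex $3$-polytope with straight edges and arbitrarily bent faces. A generic linear function on a straight subdivision is a sweep without edge minima. So Chillingworth's theorem \cite{Chi} needs only the edges to be straight.

\section{Examples}\label{examples}

\subsection{Bing's house and Furch's balls}

Fix a thick Bing's house, or a Furch ball with any number of knotted holes, realized as a polyhedron with Lipschitz boundary. These are the kinds of benchmark domains used in \cite{PGS}. They are balls, so by Theorem~\ref{fine} and \eqref{radius} all their meshes with sufficiently small circumradii are collapsible. STT terminates on the trees of Corollary~\ref{tree}.

Suppose instead that a triangulated ball has a knotted spanning edge $e$. The group $\pi$ maps onto the knot group $\pi_1(\Omega\setminus e)$. The groups of the two endpoints map to cyclic groups generated by meridians, and all other vertex groups map trivially. By Theorem~\ref{group}, the knot group is generated by two meridians and $s(\K)$ other elements. For a sum of $n$ trefoils the knot group needs $n+1$ generators, so $s(\K)\ge n-1$. This recovers the classical obstruction \cite{Bing,Goo}. By the previous paragraph, it is a property of the mesh, and it disappears once the domain is resolved.

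\subsection{A knotted conductor}

Let $\Omega$ be a cube from whose interior a thickened knot has been removed, again with Lipschitz polyhedral boundary. Its first Betti number is $1$, so one edge value is a free parameter even after gauging. On the other hand, $g(\Omega)=t+1$, where $t$ is the tunnel number of the knot.

By Lemma~\ref{basic}, STT needs at least $t$ values beyond that parameter on every mesh. By Theorem~\ref{fine}, exactly $t$ suffice once the circumradii are small. For a trefoil $t=1$, and $t=0$ only for the unknot.

\section{Conclusions}\label{conclusions}

The unavoidable stalls of STT have two sources. The domain forces $g(\Omega)$ of them. The rest come from the way the edges are knotted, and Theorem~\ref{group} counts the total exactly. On a fixed Lipschitz polyhedron, the second source vanishes as soon as the mesh approximates one quadratic function well enough in $W^{1,\infty}$.

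These results concern well-chosen trees. They do not bound the cost of a random choice, or of the recursive algorithm of \cite{PGS}. The threshold $\eta_0$ depends on the auxiliary function $F$, and we have not estimated it in terms of the geometry of $\Omega$. Finally, the hypothesis of Theorem~\ref{fine} is stronger than small diameter of the tetrahedra. We do not know whether small diameter alone is enough.

\end{document}
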